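# Local Search Algorithms for Convex Optimization under a Hankel Rank Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function $R$ over sequences whose Hankel matrix has rank at most $r^\star$. We treat stable linear systems with any number of inputs and outputs, and scalar signals of finite length. Our algorithm alternates between inserting single poles and truncating. If the restricted condition number of $R$ is $\kappa$, then after logarithmically many rounds it returns a solution of Hankel rank $O(r^\star\kappa)$ whose value is at most the optimum plus $\epsilon$. This rank does not depend on $\epsilon$, the dimensions, the separation of the poles, or their distance from the unit circle. Up to a constant, it matches the best known bound for unstructured matrices, which are a special case. As applications, we compute a reduced model of order $O(r^\star)$ whose $H_2$ error is smaller than that of the globally optimal model of order $r^\star$, and we estimate arbitrary sums of exponentials at the minimax rate of sparse vectors.

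## 1 Introduction

Let $G=(G_t)_{0\le t<N}$ be a square-summable sequence of $m\times n$ matrices, where $N\le\infty$. Its *order* is the largest rank of a block Hankel matrix formed from it:
$$\operatorname{ord}(G)=\sup\big\{\operatorname{rank}\,(G_{i+j})_{0\le i<a,\;0\le j<b}\ :\ a+b\le N+1\big\}.$$
For a differentiable convex function $R$ and an integer $r^\star\ge1$, we consider the problem
$$R^\star=\inf_{\operatorname{ord}(G)\le r^\star}R(G)\tag{1}$$
in two settings.

- **(S) Systems:** $N=\infty$ and $m,n$ are arbitrary. The order is the McMillan degree, the least number of states in a realization $G_t=CA^tB$.
- **(W) Windows:** $N<\infty$ and $m=n=1$. The feasible set contains all sums of $r^\star$ complex exponentials, and their limits.

Problem (1) includes model reduction, system identification and the fitting of exponential sums. It was one of the original motivations for rank minimization (Fazel et al., 2001).

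Axiotis & Sviridenko (2021) put forward rank-one insertion and truncation as a general method for rank-constrained convex optimization. Their guarantees do not reach (1). Singular value truncation destroys Hankel structure, and enforcing that structure by a penalty makes the condition number unbounded. We show that the structure costs only a constant factor in the rank. There are two main results.

1. A local search algorithm finds $G$ with $R(G)\le R^\star+\epsilon$ and $\operatorname{ord}(G)=O(r^\star\kappa)$ (Theorem 2.4). To our knowledge, this is new even for $R(G)=\|F-G\|^2$.
2. On noisy linear measurements, the same algorithm satisfies an oracle inequality with leading constant one and with no assumption on the poles. In setting (W) its rate is minimax optimal (Theorem 4.1).

**The order-restricted condition number.** Let $\rho_k^+$ and $\rho_k^-$ be the smoothness and strong convexity constants of $R$ along directions of order at most $k$, and let $\kappa_k=\rho_k^+/\rho_k^-$.

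For unstructured matrices, Shalev-Shwartz et al. (2011) obtained a rank proportional to $r^\star\kappa/\epsilon$. Axiotis & Sviridenko (2021) improved it to $O(r^\star\min\{\kappa\log(1/\epsilon),\kappa^2\})$, and in 2022 they reached $O(r^\star(\kappa+\log(1/\epsilon)))$ by regularized local search. The thresholding operators of Liu & Barber (2020) give $O(r^\star\kappa)$. Lin et al. (2026) show, under a small-set expansion hypothesis, that no smaller power of $\kappa$ is achievable in the sparse analogue.

**Earlier work on Hankel structure.** The theorem of Adamjan, Arov & Krein (1971), made algorithmic by Glover (1984), solves (1) for systems when $R$ is a distance in the Hankel operator norm. For the $H_2$ distance, the standard methods seek stationary points (Gugercin et al., 2008). Kapralov et al. (2025) obtain structured approximations of polylogarithmic rank for positive semidefinite Hankel matrices. Single poles are used as a dictionary by Qian & Wang (2011) and Shah et al. (2012). This dictionary is arbitrarily coherent, so the usual analyses of sparse recovery do not apply to it.

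**Roadmap.** Section 2 states the algorithms and their guarantees. Section 3 applies them to model reduction, and Section 4 to estimation. The remaining proofs are in Appendix A.

## 2 Algorithms & Theoretical Guarantees

We work over $\mathbb C$ and treat real data in Section 2.3. Sequences carry the inner product $\langle F,G\rangle=\operatorname{Re}\sum_t\operatorname{tr}(F_t^{\mathsf H}G_t)$ and its norm $\|\cdot\|$, which in setting (S) is the $H_2$ norm. The spectral, Frobenius and nuclear norms of a matrix are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write
$$G(z)=\sum_tG_tz^t,\qquad e_k(F)=\inf_{\operatorname{ord}(G)\le k}\|F-G\|.$$

### 2.1 Greedy

An *atom* is a sequence $\phi_t=\sqrt{1-|z|^2}\,\bar z^{\,t}\,uv^{\mathsf H}$, where $|z|<1$ and $u,v$ are unit vectors. If $N<\infty$, the time reversals of these sequences are also atoms. Every atom has order one and norm at most one.

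Let $\gamma(\Phi)=\sup_\phi\langle\Phi,\phi\rangle$, where $\phi$ ranges over the atoms. For $N=\infty$,
$$\gamma(\Phi)=\sup_{|z|<1}\sqrt{1-|z|^2}\,\|\Phi(z)\|_2 .$$
For $N<\infty$, $\gamma(\Phi)$ is the larger of this expression and the same expression for the reversal of $\Phi$.

The analysis for matrices uses the inequality $\langle\Phi,H\rangle\le\sqrt{\operatorname{rank}H}\,\|H\|_F\|\Phi\|_2$, which comes from the SVD. A sequence of order $k$ has no comparable orthogonal decomposition: its residues can be arbitrarily large compared with its norm. The inequality nevertheless survives.

**Lemma 2.1 (correlation with a single pole).** *For all $m,n,N$, every $\Phi$, and every $H$ of order at most $k$,*
$$\langle\Phi,H\rangle\le2\pi\sqrt k\,\|H\|\,\gamma(\Phi).$$
*If $N=\infty$, the factor $2\pi$ can be replaced by $\pi$.*

For scalar rational functions, and with an unspecified constant, this is a dual form of the Bernstein-type inequality of Pekarskii (1984). Our proof uses weighted Hankel matrices in the manner of Peller (2003). It also covers finite windows, and its constant is independent of $m$ and $n$.

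> **Algorithm 1: Greedy$(G,K)$**
>
> 1. Set $X_0=G$.
> 2. For $j=0,\dots,2K-1$:
>    - Find an atom $\phi_j$ with $g_j:=\langle\nabla R(X_j),\phi_j\rangle\ge\frac12\gamma(\nabla R(X_j))$.
>    - Let $X_{j+1}$ minimize $R$ over $G+\operatorname{span}_{\mathbb R}(\phi_0,\dots,\phi_j)$.
> 3. Return $X=X_{2K}$, together with the iterate $\bar X=X_j$ for which $g_j$ is smallest.

Greedy either matches the value of a comparison point or moves toward that point.

**Theorem 2.2 (analysis of Algorithm 1).** *Let $m,n,N$ be arbitrary. Suppose that $G$ has finite order, $\operatorname{ord}(G-G^\star)\le k$, and $0<\mu\le\rho^-_{k+2K}$. Then either $R(X)\le R(G^\star)$, or*
$$R(X)-R(G^\star)+\frac\mu2\|\bar X-G^\star\|^2\le\frac{32\pi^2\rho_1^+k}{K}\,\|G-G^\star\|^2 .$$

Appendix A.2 proves Lemma 2.1 and Theorem 2.2.

### 2.2 Local Search

Repeating Greedy makes the order grow, so we truncate between repetitions. The truncation is allowed to lose constant factors in both order and error.

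**Lemma 2.3 (truncation).** *In settings (S) and (W), given $X$ of finite order and $\delta>0$, one can efficiently compute $G=\mathrm{Truncate}(X,r^\star,\delta)$ with*
$$\operatorname{ord}(G)\le4r^\star,\qquad\|X-G\|\le7e_{r^\star}(X)+\delta .$$

> **Algorithm 2: Local Search$(r^\star,r,T,\delta)$**
>
> 1. Set $G^0=0$ and $K=\lfloor(r-4r^\star)/2\rfloor$.
> 2. For $i=0,\dots,T$:
>    - $(X^i,\bar X^i)=\mathrm{Greedy}(G^i,K)$.
>    - $G^{i+1}=\mathrm{Truncate}(\bar X^i,r^\star,\delta)$.
> 3. Return the $X^i$ with the smallest value of $R$.

**Theorem 2.4 (analysis of Algorithm 2).** *Consider (1) in setting (S) or (W), and let $\epsilon>0$. Let $r$ be an integer with*
$$r\ge c_0\,r^\star\kappa_{r+r^\star},\qquad c_0=2\cdot10^6.$$
*Take $0<\delta\le\sqrt{\epsilon/\rho_1^+}$ and a nonnegative integer $T\ge\frac12\log_2\frac{R(0)-R^\star}{\epsilon}$. Then Algorithm 2 returns $G$ with*
$$\operatorname{ord}(G)\le r\qquad\text{and}\qquad R(G)\le R^\star+\epsilon .$$
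*The same holds with $\kappa_{r+r^\star}$ replaced by the smaller ratio $\rho_1^+/\rho^-_{r+r^\star}$.*

Appendix A.3 proves Lemma 2.3 and Theorem 2.4. We have not tried to optimize $c_0$.

Alternating expansion with approximate projection is familiar from sparse recovery (Needell & Tropp, 2009; Hegde et al., 2015), where it bounds the error by a constant times the noise. The alternative in Theorem 2.2 removes that constant. Until the target value is reached, every round halves the distance to the comparison point, up to $\delta$. The factor lost in truncation therefore affects only the order.

### 2.3 Algorithmic adjustments

**Cost.** We count real arithmetic operations, and treat the following as primitives: standard matrix factorizations, univariate root finding, linear programming, and semidefinite programming to within a factor of two. We do not analyze bit complexity.

With $r=O(r^\star\kappa)$, each round of Algorithm 2 makes $O(r^\star\kappa)$ insertions. An insertion needs one gradient, one atom, and one convex minimization in at most $r$ variables. For quadratic $R$, this minimization is a linear system.

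In setting (S), a truncation needs one semidefinite program over matrices of size at most $r$, together with linear algebra. In setting (W), it needs $O(N^2\log(2+\|X\|/\delta))$ linear programs in $O(r^\star)$ variables.

**Finding an atom.** Suppose that the gradient is rational, $\Phi(z)=P(z)/q(z)$, as it is in setting (W) and in all our applications. The best pole is found by maximizing $\lambda$ subject to $|z|<1$ and
$$\det\big(\lambda|q(z)|^2I-(1-|z|^2)P(z)^{\mathsf H}P(z)\big)=0.$$
This problem has three real variables, so it takes polynomially many operations (Basu et al., 2006). An SVD of $\Phi(z)$ then gives $u$ and $v$. For finite $N$ we also try the reversal of $\Phi$.

**Real data.** If $R$ is defined on real sequences, replace every atom and every output of Truncate by its real part. This at most doubles orders. It preserves inner products with real gradients, and it does not increase distances to real sequences. The proofs then apply with $\rho_2^+$ in place of $\rho_1^+$, with $k=9r^\star$ and $K=\lfloor(r-8r^\star)/4\rfloor$, and with $4c_0$ in place of $c_0$.

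## 3 Optimization Applications

### 3.1 Model reduction and exponential fitting with no loss

Take $R(G)=\frac12\|F-G\|^2$, so that $\kappa=1$. This is $H_2$ model reduction in setting (S), and least-squares fitting of exponentials in setting (W).

**Corollary 3.1.** *Let $F$ have finite order $d>r^\star$, and let $0<\underline e\le e_{r^\star}(F)$. Using $O(\log(d\|F\|/\underline e))$ rounds, one can compute $G$ with*
$$\operatorname{ord}(G)=O(r^\star)\qquad\text{and}\qquad\|F-G\|<e_{r^\star}(F).$$

*Proof.* Put $r=c_0r^\star$ and $\theta=1/(16\pi^2(d+r))$. Theorem 2.4 with $2\epsilon=\theta\underline e^2$ gives a residual $E$ of order at most $d+r$ with $\|E\|^2\le(1+\theta)e_{r^\star}(F)^2$. Lemma 2.1 with $\Phi=H=E$ gives $(\gamma(E)/2)^2\ge\theta\|E\|^2$. One more insertion therefore multiplies $\|E\|^2$ by at most $1-\theta$. ∎

A valid $\underline e$ is the $(r^\star+1)$-st singular value of any weighted Hankel matrix $\Gamma$ of $F$, as defined in Lemma A.2, whose rank exceeds $r^\star$.

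The absence of a multiplicative factor matters when the best model captures only a small share of $\|F\|^2$. In that regime, even $G=0$ is within a factor close to one of the optimal error.

Balanced truncation has no comparable guarantee at any fixed order $s$. For $0<\alpha<1$, let $F_t=\operatorname{diag}\big(\mathbf 1_{t=0},\,2(1-\alpha^2)\alpha^tI_s\big)$. The slow modes have Hankel singular value $2$, and the first mode has value $1$. Balanced truncation to order $s$ thus has error $1$, whereas $e_1(F)^2\le4s(1-\alpha^2)$ tends to zero as $\alpha\to1$.

### 3.2 Frequency-weighted model reduction

Let $F$ have finite order. Let $W_1,W_2$ be square rational weights that are bounded and invertible on the unit circle, and take $R(G)=\frac12\|W_1(F-G)W_2\|_{L^2}^2$. Its gradient is the causal part of $W_1^{\mathsf H}W_1(G-F)W_2W_2^{\mathsf H}$, which is rational. Every restricted condition number of $R$ is at most
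$$\kappa=\big(\|W_1\|_\infty\|W_1^{-1}\|_\infty\|W_2\|_\infty\|W_2^{-1}\|_\infty\big)^2 .$$
Theorem 2.4 therefore gives a stable model of order $O(r^\star\kappa)$ whose objective exceeds the global optimum at order $r^\star$ by at most $\epsilon$.

## 4 Machine Learning Applications

Fix a finite horizon $\ell$, with $\ell=N$ in setting (W). Let $F$ be any sequence supported on $t<\ell$, such as the first $\ell$ terms of an impulse response. We observe
$$y=\mathcal MF+\sigma\xi\in\mathbb R^M ,$$
where $\xi$ is standard Gaussian and $\mathcal M$ is a real-linear map that reads only the first $\ell$ terms. Define
$$R(G)=\tfrac12\|\mathcal MG-y\|^2+\tfrac12\sum_{t\ge\ell}\|G_t\|_F^2,\qquad \|H\|_{\mathcal M}^2=\|\mathcal MH\|^2+\sum_{t\ge\ell}\|H_t\|_F^2 .$$
For $0<\eta<1$, let
$$\Lambda=r^\star\big(m+n+\log(1+\ell/r^\star)\big)+\log(1/\eta).$$

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Suppose that*
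$$\tfrac12\|H\|^2\le\|\mathcal MH\|^2\le2\|H\|^2\quad\text{for all $H$ of length $\ell$ and order at most $cr^\star$.}\tag{2}$$
*Then Algorithm 2 returns $G$ of order $O(r^\star)$ such that, with probability at least $1-\eta$,*
$$\|G-F\|_{\mathcal M}\le\inf_{\operatorname{ord}(G^\star)\le r^\star}\|G^\star-F\|_{\mathcal M}+c\,\sigma\sqrt\Lambda+\sqrt{2\epsilon}.$$
*Condition (2) holds for the identity map. It also holds with probability at least $1-\eta$ for a map with independent $\mathcal N(0,1/M)$ entries, once $M$ exceeds an absolute constant times $\Lambda$.*

The proof is in Appendix A.5.

In setting (W), the sequences of order at most $r^\star$ include all vectors that are $r^\star$-sparse in the Fourier basis. For $r^\star\le N$, the squared error $\sigma^2r^\star\log(1+N/r^\star)$ is already the minimax rate for that subclass (Birgé & Massart, 2001). Hence off-grid, damped and colliding frequencies cost only a constant factor. For comparison, the denoising bound of Ostrovskii (2024) has additional logarithmic factors, and Cai et al. (2016) use $O(r^\star\log^2N)$ Gaussian measurements.

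In setting (S), the noise term is linear in $m+n$ and logarithmic in the horizon, and it involves no Hankel singular values. Shah et al. (2012) had asked for fast rates and for an extension to multiple inputs and outputs.

## 5 Conclusions

For linear systems and for scalar signals, insertion and truncation solve convex problems under a Hankel rank constraint with the same $O(r^\star\kappa)$ rank as in the unstructured problem. Our constant is too large to predict practical performance, and reducing it is a natural next step. We also leave open Theorem 2.4 for matrix-valued sequences of finite length. Lemma 2.1 and Theorem 2.2 already hold there, so only a truncation routine is missing.

## A Appendix

### A.1 Preliminaries and Notation

The constants $\rho_k^-$ and $\rho_k^+$ are the best ones for which
$$\frac{\rho_k^-}2\|H\|^2\le R(G+H)-R(G)-\langle\nabla R(G),H\rangle\le\frac{\rho_k^+}2\|H\|^2$$
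whenever $G$ has finite order and $\operatorname{ord}(H)\le k$. As $k$ grows, $\rho_k^-$ cannot increase and $\rho_k^+$ cannot decrease.

The order is subadditive. It is invariant under nonzero scaling, conjugation and time reversal. It does not increase when a sequence is restricted to an initial segment.

In setting (W), let $\Omega$ be the set of $N$-th roots of unity. The Fourier transform $\hat g(\omega)=N^{-1/2}g(\omega)$, for $\omega\in\Omega$, is unitary.

**Lemma A.1.** *For $g\in\mathbb C^N$ and $k<N$, the following are equivalent, with the same $q$ in (ii) and (iii).*

- *(i) $\operatorname{ord}(g)\le k$.*
- *(ii) For some polynomial $q\neq0$ of degree at most $k$, the coefficients of $z^k,\dots,z^{N-1}$ in $q(z)g(z)$ vanish.*
- *(iii) For some such $q$ and some polynomial $p$ of degree less than $k$, we have $q\hat g=p$ on $\Omega$.*

*Proof.* Condition (ii) says that $(q_k,\dots,q_0)$ lies in the kernel of the $(N-k)\times(k+1)$ Hankel matrix of $g$. So (i) implies (ii). Conversely, under (ii), a Hankel matrix of $g$ with $b>k$ columns annihilates $b-k$ independent shifts of this vector, which gives (i). Finally, $\deg(qg)<N+k$, so reduction modulo $z^N-1$ leaves the coefficients in (ii) unchanged. Thus (ii) and (iii) are equivalent. ∎

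### A.2 Proof of Theorem 2.2 (greedy)

Let $\nu$ be area measure on the unit disc, normalized to have mass one. For finite $a,b\ge1$ with $a+b\le N+1$, put
$$H_{a,b}(z)=\sum_{i<a,\;j<b}H_{i+j}z^{i+j}=\sum_tc_t^{a,b}H_tz^t .$$
Here $c_t^{a,b}\le t+1$ counts the pairs $(i,j)$ in the sum with $i+j=t$.

**Lemma A.2.** *If $\operatorname{ord}(H)\le k$, then*
$$\int\frac{\|H_{a,b}(z)\|_*}{\sqrt{1-|z|^2}}\,d\nu\le\pi\sqrt k\,\|H\|,\qquad\int\|H_{a,b}(z)\|_F^2\,(1-|z|^2)\,d\nu\le\|H\|^2 .$$

*Proof.* Let $w_i=4^{-i}\binom{2i}{i}$. These are the Taylor coefficients of $(1-z)^{-1/2}$, so $\sum_{i+j=t}w_iw_j=1$ for every $t$. The matrix
$$\Gamma=\big(\sqrt{w_iw_j}\,H_{i+j}\big)_{i<a,\;j<b}$$
therefore has rank at most $k$ and Frobenius norm at most $\|H\|$. By the SVD, $\Gamma=\sum_s\sigma_sx^s(y^s)^\top$ with unit vectors $x^s,y^s$ and $\sum_s\sigma_s\le\sqrt k\,\|H\|$.

For a block vector $x=(x_i)$, define $\tilde x(z)=\sum_ix_iz^i/\sqrt{w_i}$. Then
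$$H_{a,b}(z)=\sum_s\sigma_s\,\tilde x^s(z)\,\tilde y^s(z)^\top .$$
The beta integral gives
$$\int\frac{|z|^{2i}}{\sqrt{1-|z|^2}}\,d\nu=\int_0^1\frac{u^i\,du}{\sqrt{1-u}}=\frac1{(i+\frac12)w_i}.$$
By Wallis's formula, $(i+\frac12)w_i^2$ decreases to $1/\pi$. Distinct monomials are orthogonal under a radial weight, so every unit vector $x$ satisfies
$$\int\frac{\|\tilde x(z)\|^2}{\sqrt{1-|z|^2}}\,d\nu=\sum_i\frac{\|x_i\|^2}{(i+\frac12)w_i^2}\le\pi .$$
The first claim now follows from the triangle inequality and Cauchy–Schwarz.

The second integral equals $\sum_t\frac{(c_t^{a,b})^2}{(t+1)(t+2)}\|H_t\|_F^2$, which is at most $\|H\|^2$. ∎

*Proof of Lemma 2.1.* Define
$$I_{a,b}(\Phi,H)=\operatorname{Re}\int\operatorname{tr}\big(\Phi(z)^{\mathsf H}H_{a,b}(z)\big)\,d\nu=\sum_t\frac{c_t^{a,b}}{t+1}\langle\Phi_t,H_t\rangle .$$
Since $\|\Phi(z)\|_2\le\gamma(\Phi)/\sqrt{1-|z|^2}$, Lemma A.2 gives
$$I_{a,b}(\Phi,H)\le\pi\sqrt k\,\|H\|\,\gamma(\Phi).$$
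If $N=\infty$, let $a=b\to\infty$. By dominated convergence, $I_{a,a}(\Phi,H)\to\langle\Phi,H\rangle$.

Now let $N<\infty$, and take $b=N+1-a$ for $a=1,\dots,N$. A pair with $i+j=t$ is counted exactly when $i<a\le N-j$, that is, for $N-t$ values of $a$. Hence
$$\sum_{a=1}^NI_{a,N+1-a}(\Phi,H)=\sum_t(N-t)\langle\Phi_t,H_t\rangle .$$
For the time reversals $\Phi'$ and $H'$, the same sum equals $\sum_t(t+1)\langle\Phi_t,H_t\rangle$. Adding the two identities gives
$$\langle\Phi,H\rangle=\frac1{N+1}\sum_{a=1}^N\big(I_{a,N+1-a}(\Phi,H)+I_{a,N+1-a}(\Phi',H')\big).\tag{3}$$
Each of the $2N$ terms is at most $\pi\sqrt k\,\|H\|\,\gamma(\Phi)$. ∎

*Proof of Theorem 2.2.* The inner minimizers exist by restricted strong convexity. Write
$$L=\rho_1^+,\qquad\Delta_j=R(X_j)-R(G^\star),\qquad\beta=4\pi\sqrt k\,\|G-G^\star\|.$$
Comparing $X_{j+1}$ with $X_j-(g_j/L)\phi_j$ and using smoothness, we get
$$\Delta_j-\Delta_{j+1}\ge\frac{g_j^2}{2L}.\tag{4}$$
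The optimality of $X_j$ implies $\langle\nabla R(X_j),X_j-G\rangle=0$, and this is trivial for $j=0$. Also $\operatorname{ord}(X_j-G^\star)\le k+2K$. Strong convexity and Lemma 2.1 therefore give
$$\Delta_j+\frac\mu2\|X_j-G^\star\|^2\le\langle\nabla R(X_j),X_j-G^\star\rangle=\langle\nabla R(X_j),G-G^\star\rangle\le\beta g_j.\tag{5}$$

Suppose that $\Delta_{2K}>0$. Then every $\Delta_j$ is positive, and so is $\beta$. By (4) and (5), $\Delta_{j+1}\le\Delta_j-\Delta_j^2/(2L\beta^2)$. Thus $1/\Delta_j$ grows by at least $1/(2L\beta^2)$ in each step, and $\Delta_K\le2L\beta^2/K$.

Summing (4) over $K\le j<2K$ gives
$$\min_jg_j^2\le\frac{2L\Delta_K}{K}\le\Big(\frac{2L\beta}K\Big)^2 .$$
Apply (5) at the minimizing index, and use $\Delta_{2K}\le\Delta_j$. The resulting bound is $2L\beta^2/K$, as claimed. ∎

### A.3 Proof of Theorem 2.4 (local search)

We first construct Truncate in each setting, writing $k=r^\star$.

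*Proof of Lemma 2.3 in setting (S).* Let $d=\operatorname{ord}(X)$. If $d\le4k$, return $X$.

Otherwise, let $\mathcal X\subset\ell^2(\mathbb C^m)$ be the span of all backward shifts of the columns of $X$. It has dimension $d$. In an orthonormal basis of $\mathcal X$, let $A$ represent the backward shift, $C$ evaluation at time zero, and $B$ the columns of $X$. This is the usual output-normal realization:
$$X_t=CA^tB,\qquad A^{\mathsf H}A+C^{\mathsf H}C=I,\qquad A^t\to0 .$$

**Relaxation.** List the eigenvalues of a Hermitian matrix $Y$ in increasing order, and consider the semidefinite program
$$\max\ \lambda_1(Y)+\dots+\lambda_{2k}(Y)\quad\text{subject to}\quad Y\succeq A^{\mathsf H}YA,\quad\operatorname{tr}(B^{\mathsf H}YB)\le1 .\tag{6}$$
Feasible matrices are positive semidefinite because $A^t\to0$. They form a bounded set because the columns of the matrices $A^tB$ span $\mathbb C^d$.

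Let $G'$ have order at most $k$, and let $\mathcal G$ be the span of the shifts of its columns. Define $Y'$ on $\mathcal X$ by $x^{\mathsf H}Y'x=\operatorname{dist}(x,\mathcal G)^2$. The shift is a contraction that preserves $\mathcal G$, so $Y'\succeq A^{\mathsf H}Y'A$. Moreover,
$$\operatorname{rank}(I-Y')\le k,\qquad\operatorname{tr}(B^{\mathsf H}Y'B)\le\|X-G'\|^2.$$
Thus $Y'/\|X-G'\|^2$ is feasible, with value at least $k/\|X-G'\|^2$. It follows that the optimum of (6) is at least $k/e_k(X)^2$.

Take a feasible $Y_0$ that attains half the optimum. Then $\lambda:=\lambda_{2k}(Y_0)\ge1/(4e_k(X)^2)$. Choose $\tau\in[1/\lambda,2/\lambda]$ so that, with $Y=\tau Y_0$, the matrix
$$S=I-A^{\mathsf H}+A^{\mathsf H}Y(I-A)$$
is invertible. At most $d$ values of $\tau$ fail, because $\det S$ is a polynomial in $\tau$ of degree at most $d$ that is nonzero at $0$. Now $J=I-Y$ has fewer than $2k$ positive eigenvalues, and
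$$\operatorname{tr}(B^{\mathsf H}YB)\le8e_k(X)^2 .\tag{7}$$

**Rounding.** We use an indefinite dilation of the kind that underlies Hankel-norm approximation (Adamjan et al., 1971; Glover, 1984). Factor $Y-A^{\mathsf H}YA=E^{\mathsf H}E$, and set
$$\mathcal J=\operatorname{diag}(J,I,I),\qquad P=\begin{pmatrix}I\\E\\0\end{pmatrix},\qquad Q=\begin{pmatrix}A\\0\\C\end{pmatrix},\qquad D=P-Q .$$
Both $P^{\mathsf H}\mathcal JP$ and $Q^{\mathsf H}\mathcal JQ$ equal $I-A^{\mathsf H}YA$. Consequently $D^{\mathsf H}\mathcal JP=S$ and $D^{\mathsf H}\mathcal JD=S+S^{\mathsf H}$. These identities show that $U=I-DS^{-1}D^{\mathsf H}\mathcal J$ satisfies
$$UP=Q,\qquad U^{\mathsf H}\mathcal JU=\mathcal J.$$

Let $\hat A,\hat B$ be the first two blocks of the first block row of $U$, and let $\hat C,\hat D$ be the first two blocks of its third block row. Then $\hat A+\hat BE=A$ and $\hat C+\hat DE=C$. Applying $U$ to $(x,u,0)$ and discarding the second block of the result gives
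$$(\hat Ax+\hat Bu)^{\mathsf H}J(\hat Ax+\hat Bu)+\|\hat Cx+\hat Du\|^2\le x^{\mathsf H}Jx+\|u\|^2 .\tag{8}$$

Fix a column $b$ of $B$, and a point $z$ with $|z|=1$ at which $I-z\hat A$ is invertible. Let $p=(I-zA)^{-1}b$ and $\hat p=(I-z\hat A)^{-1}b$. Apply (8) with $x=p-\hat p$ and $u=Ep$. Since $\hat Ax+\hat Bu=Ap-\hat A\hat p=\bar zx$, the terms containing $J$ cancel. We obtain
$$\|Cp-\hat C\hat p\|\le\|Ep\|.$$
The rational function $V(z)=\hat C(I-z\hat A)^{-1}B$ is therefore bounded on the unit circle, and
$$\|X-V\|_{L^2}^2\le\sum_{t\ge0}\|EA^tB\|_F^2=\operatorname{tr}(B^{\mathsf H}YB).\tag{9}$$

Split $V$ into three parts, according to whether the eigenvalues of $\hat A$ lie inside, on, or outside the unit circle. The middle part is bounded on the circle, has no poles elsewhere, and vanishes at infinity, so it is zero. The outside part has only negative Fourier frequencies.

Return the inside part, $G_t=\hat C\hat A^t\Pi B$, where $\Pi$ is the spectral projection for the eigenvalues inside the circle. It is the orthogonal projection of $V$ onto the nonnegative frequencies. By (7) and (9), $\|X-G\|\le\sqrt8\,e_k(X)$.

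It remains to bound the order. For $x\in\operatorname{im}\Pi$, iterating (8) with $u=0$ gives
$$\sum_{t\ge0}\|\hat C\hat A^tx\|^2\le x^{\mathsf H}Jx.$$
So $J$ is positive definite on any complement, within $\operatorname{im}\Pi$, of the kernel of the map $x\mapsto(\hat C\hat A^tx)_t$. This map therefore has rank less than $2k$ on $\operatorname{im}\Pi$. Every Hankel matrix of $G$ factors through it, so $\operatorname{ord}(G)<2k$. ∎

*Proof of Lemma 2.3 in setting (W).* We combine a relaxation with positive denominators, as in Sou et al. (2008), with the local-ratio method of Bar-Yehuda & Even (1985). If $4k\ge N$, return $X$.

Otherwise, take as unknowns a real-valued trigonometric polynomial $Q$ with frequencies in $[-2k,2k]$, and a complex-valued one $P$ with frequencies in $[-2k,2k-1]$. Together they have $12k+1$ real parameters. Given budgets $b_\omega>0$, impose at each $\omega\in\Omega$ the linear constraints
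$$Q(\omega)\ge1,\qquad|Q(\omega)\hat X(\omega)-P(\omega)|_\infty\le\sqrt{b_\omega}\,Q(\omega),\tag{10}$$
where $|\zeta|_\infty=\max(|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|)$. Let $\Sigma=\sum_\omega b_\omega$.

If these constraints are feasible, define $G$ by $\hat G=P/Q$. Then $\|X-G\|^2\le2\Sigma$. Multiplying $P$ and $Q$ by $\omega^{2k}$ and applying Lemma A.1 shows that $\operatorname{ord}(G)\le4k$.

If they are infeasible, delete points one at a time to find a minimal set $S\subseteq\Omega$ on which they remain infeasible. By Helly's theorem, $|S|\le12k+2$.

Fix any $g$ of order at most $k$. Call $\omega$ *underfunded* if $b_\omega\le|\hat X(\omega)-\hat g(\omega)|^2$.

**Claim.** At least $k+1$ points of $S$ are underfunded. In particular, at least a twelfth of them are.

Suppose not. Change $\hat g$ to agree with $\hat X$ at the underfunded points of $S$. Each change adds one exponential. The resulting sequence $g'$ thus has order at most $2k$, and
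$$|\hat X(\omega)-\hat g'(\omega)|<\sqrt{b_\omega}\qquad\text{for all }\omega\in S.$$
Take $q$ of degree at most $2k$ for $g'$ as in Lemma A.1. For every nonzero $q$, the $N-2k$ equations in part (ii) of that lemma are linearly independent. The projection onto their solution space is therefore continuous in $q$.

Perturb $q$ slightly so that it has no zero in $\Omega$, and project $g'$ onto the new solution space. The strict inequalities persist. With $p$ as in part (iii), a large multiple of $(Q,P)=(|q|^2,p\bar q)$ satisfies (10) on $S$. This contradiction proves the claim.

The algorithm starts from $b_\omega=\delta^2/(4N)$. While (10) is infeasible, it finds $S$ and adds $\Sigma/(24N)$ to every budget in $S$.

Consider any moment of the run, with current total $\Sigma$. The increments that a point $\omega$ has received while underfunded add up to at most $|\hat X(\omega)-\hat g(\omega)|^2+\Sigma/(24N)$. By the claim,
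$$\Sigma-\frac{\delta^2}4\le12\Big(\|X-g\|^2+\frac\Sigma{24}\Big).$$
Since $g$ was arbitrary, $2\Sigma\le48e_k(X)^2+\delta^2$ throughout the run. Every step multiplies $\Sigma$ by at least $1+1/(24N)$. The process therefore stops after $O(N\log(2+\|X\|/\delta))$ steps, with $\|X-G\|\le7e_k(X)+\delta$. ∎

*Proof of Theorem 2.4.* Each $X^i$ has order at most $4r^\star+2K\le r$. Put $\mu=\rho^-_{r+r^\star}$, and note that $\mu\le\rho_1^+$.

It suffices to prove $R(G)\le R(G^\star)+\epsilon$ for every feasible $G^\star$. Rescaling preserves feasibility, so we may assume that $G^\star$ minimizes $R$ among its real multiples. Then $\langle\nabla R(G^\star),G^\star\rangle=0$, and strong convexity gives
$$\frac\mu2\|G^\star\|^2\le R(0)-R^\star .\tag{11}$$

If some $X^i$ satisfies $R(X^i)\le R(G^\star)$, we are done. Otherwise, let $D_i=\|G^i-G^\star\|$ and apply Theorem 2.2 with $k=5r^\star$. This is permitted because $5r^\star+2K\le r+r^\star$. Our choice of $r$ ensures that $K\ge81920\,\pi^2r^\star\rho_1^+/\mu$. Hence, for every $i$,
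$$R(X^i)-R(G^\star)+\frac\mu2\|\bar X^i-G^\star\|^2\le\frac{\mu D_i^2}{512}.\tag{12}$$
In particular, $e_{r^\star}(\bar X^i)\le\|\bar X^i-G^\star\|\le D_i/16$. By Lemma 2.3 and the triangle inequality,
$$D_{i+1}\le8\|\bar X^i-G^\star\|+\delta\le\frac{D_i}2+\delta .$$
Using (11) and the choices of $T$ and $\delta$, we get
$$D_T\le2^{-T}\|G^\star\|+2\delta\le(\sqrt2+2)\sqrt{\epsilon/\mu}.$$
Inequality (12) with $i=T$ now gives $R(X^T)\le R(G^\star)+\epsilon$. ∎

### A.4 Tightness of the analysis

Lemma 2.1 is sharp up to its constant. For $\Phi=H=(I_k,0,0,\dots)$ we have $\gamma(\Phi)=1$ and $\langle\Phi,H\rangle=\sqrt k\,\|H\|$.

We do not prove a lower bound for (1). However, setting (S) contains the unstructured problem. Given a function $R_0$ on matrices, define
$$R(G)=R_0(G_0)+\frac{\rho_1^+(R_0)}2\sum_{t\ge1}\|G_t\|_F^2 .$$
Since $\operatorname{rank}(H_0)\le\operatorname{ord}(H)$, the restricted condition numbers of $R$ are at most those of $R_0$. A matrix $A$ gives the sequence $(A,0,0,\dots)$, whose order is $\operatorname{rank}(A)$ and whose value is $R_0(A)$. Conversely, every $G$ satisfies $\operatorname{rank}(G_0)\le\operatorname{ord}(G)$ and $R_0(G_0)\le R(G)$. Any improvement of the dependence on $\kappa$ in Theorem 2.4 would thus also improve the best known bound for matrices.

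### A.5 Addendum to Section 4

We use four standard facts about Gaussian variables (Vershynin, 2018). Below, $w(\mathcal S)=\mathbb E\sup_{H\in\mathcal S}\langle\Xi,H\rangle$, where $\Xi$ is standard Gaussian for the real inner product.

- **Concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
- **Operator norm.** A real standard Gaussian $m\times n$ matrix has expected spectral norm at most $\sqrt m+\sqrt n$.
- **Sudakov–Fernique.** Of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum.
- **Matrix deviation.** Let $\mathcal S$ be a symmetric set of unit vectors. A matrix with $M$ rows and independent $\mathcal N(0,1/M)$ entries preserves all squared norms on $\mathcal S$ within a factor of two, with probability at least $1-\eta$, once $M$ exceeds an absolute constant times $w(\mathcal S)^2+\log(2/\eta)$.

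Let $\mathcal S_k$ be the set of unit-norm sequences of $m\times n$ matrices that have length $\ell$ and order at most $k$.

**Lemma A.3.** $w(\mathcal S_k)^2=O\big(k(m+n+\log(1+\ell/k))\big)$.

*Proof.* Put $\Psi(z)=\sqrt{1-|z|^2}\,\Xi(z)$. It is distributed as $\sqrt{v(z)}\,Z$, where $Z$ has independent standard Gaussian real and imaginary parts, and
$$v(z)=1-|z|^{2\ell}\le\min\{1,\ell(1-|z|^2)\}.$$
Fix $\tau\ge1$. Split the integral that defines $I_{a,b}(\Xi,H)$ according to whether $\|\Psi(z)\|_2\le\tau$. On the first region, use the first bound of Lemma A.2. On the second, use Cauchy–Schwarz and the second bound. For every $H\in\mathcal S_k$, this gives
$$I_{a,b}(\Xi,H)\le\pi\tau\sqrt k+W,\qquad W^2=\int\frac{\|\Psi(z)\|_F^2\,\mathbf 1\{\|\Psi(z)\|_2>\tau\}}{(1-|z|^2)^2}\,d\nu .$$
On the indicated event, $\|\Psi\|_F^2\le\|\Psi\|_F^4$. Also
$$\int\frac{v(z)^2}{(1-|z|^2)^2}\,d\nu\le\int_0^1\frac{\min\{1,\ell u\}^2}{u^2}\,du\le2\ell.$$
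By Cauchy–Schwarz, it follows that
$$\mathbb EW^2\le2\ell\;\mathbb E\big[\|Z\|_F^4\,\mathbf 1\{\|Z\|_2>\tau\}\big]\le O(\ell m^2n^2)\,\Pr[\|Z\|_2>\tau]^{1/2}.$$
Choose
$$\tau=2(\sqrt m+\sqrt n)+2\sqrt{\log\big(m^2n^2(1+\ell/k)\big)}.$$
The operator norm bound and concentration then give $\mathbb EW^2=O(k)$. The reversal of $\Xi$ has the same law as $\Xi$, so (3) yields $w(\mathcal S_k)\le2\pi\tau\sqrt k+O(\sqrt k)$. ∎

*Proof of Theorem 4.1.* Take $r=4c_0r^\star$ and $k=r+r^\star$, and choose $c$ so that $cr^\star\ge2k$. By (2), $\kappa_k\le4$, so Theorem 2.4 applies.

Let $\zeta=\sup_{H\in\mathcal S_k}\langle\xi,\mathcal MH\rangle$. Differences of elements of $\mathcal S_k$ have order at most $2k$, so (2) and Sudakov–Fernique give $\mathbb E\zeta\le\sqrt2\,w(\mathcal S_k)$. Moreover, $\zeta$ is $\sqrt2$-Lipschitz in $\xi$. By Lemma A.3 and concentration, $\zeta=O(\sqrt\Lambda)$ with probability at least $1-\eta$.

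Let $G^\star$ be feasible, and put $\alpha=\|G-F\|_{\mathcal M}$ and $\beta=\|G^\star-F\|_{\mathcal M}$. The first $\ell$ terms of $G-G^\star$ form a sequence of order at most $k$. By (2), its norm is at most $\sqrt2(\alpha+\beta)$. Expanding the inequality $R(G)\le R(G^\star)+\epsilon$ gives
$$\alpha^2\le\beta^2+2\sigma\langle\xi,\mathcal M(G-G^\star)\rangle+2\epsilon\le\beta^2+2\sqrt2\,\sigma\zeta(\alpha+\beta)+2\epsilon .$$
Completing the squares yields $\alpha\le\beta+2\sqrt2\,\sigma\zeta+\sqrt{2\epsilon}$, which is the required bound once $c$ is large enough.

The statement about Gaussian maps follows from matrix deviation and Lemma A.3, applied at order $\lceil cr^\star\rceil$. ∎
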